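\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage[margin=3.0cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\newcommand{\Geom}{\mathbf{Geom}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\MM}{\mathscr M(\mathbf r,\mathbf c)}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title[Circular Laws for Random Contingency Tables]{Circular Laws for Random Contingency Tables with Comparable Growing Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be uniformly distributed on the $n\times n$ non-negative integer matrices with all line sums equal to $r$. We prove that the rescaled eigenvalue distribution of $X$ converges in probability to the circular law whenever $r\to\infty$ with $n$, at any speed. More generally, if the line sums tend to infinity and their ratios stay bounded, then $X$ has asymptotically the eigenvalue distribution of a Gaussian matrix whose variances are determined by Barvinok's typical table. The typical table need not be bounded. The main step is a polynomial lower bound for all singular values of the shifted table.
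\end{abstract}

\maketitle

\section{Introduction.}
A contingency table is a non-negative integer matrix with prescribed row and column sums. Given $\mathbf r,\mathbf c\in\mathbb Z_{>0}^n$ with a common total $N$, put
\[
\MM=\Big\{(x_{ij})\in\mathbb Z_{\ge0}^{n\times n}:\ \sum_j x_{ij}=r_i,\ \sum_i x_{ij}=c_j\Big\},
\]
and let $X$ be uniformly distributed on $\MM$. The maximum entropy principle predicts that $X$ resembles a matrix of independent geometric variables. Wu \cite{Wu} confirmed this for the singular values when all line sums equal $Cn$, with $C\ge2$ a fixed integer.

Here we study the eigenvalues. The standard comparison with independent entries does not reach them. It only transfers events of exponentially small probability, whereas a single tiny singular value can change the whole spectrum of a non-normal matrix.

\subsection{Notations.}
\begin{enumerate}
\item A \emph{line} is a row or a column. The all-ones vector is $\mathbf 1$.
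\item $\Geom(z)$ is the geometric distribution on $\mathbb Z_{\geq0}$ with mean $z$.
\item For an $n\times n$ matrix $M$, we write $\mu_M=\frac1n\sum_k\delta_{\lambda_k(M)}$ for its empirical eigenvalue distribution and $\sigma_1(M)\le\dots\le\sigma_n(M)$ for its singular values. Its operator, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. We abbreviate $M-wI$ to $M-w$.
\item For $x\in\mathbb C^n$, $x_k^*$ is the $k$th largest of $|x_1|,\dots,|x_n|$. Also $x\cdot y=\sum_jx_jy_j$.
\item The letters $K$ and $c$ denote large and small positive constants, which may change from line to line. They depend only on the parameter $\kappa$ below and on a bound for the spectral parameter $|w|$.
\end{enumerate}

\subsection{Setup and Statements of the Main Results.}
We begin with uniform margins.

\begin{Th}[Circular Law]\label{circular}
Let all line sums be equal to $r=r(n)\to\infty$, and put $C=r/n$. Then the empirical eigenvalue distribution of $X/\sqrt{nC(1+C)}$ converges weakly in probability to the uniform distribution on the unit disc.
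\end{Th}

The density $C$ may tend to zero, stay fixed, or tend to infinity. For unequal line sums the answer involves the following matrix.

\begin{Def}[Typical Table, \cite{Bar}]
The typical table $Z=(z_{ij})$ is the unique maximizer of
\[
g(M)=\sum_{i,j}\big[(m_{ij}+1)\log(m_{ij}+1)-m_{ij}\log m_{ij}\big]
\]
over non-negative real matrices with margins $\mathbf r,\mathbf c$.
\end{Def}

For $\rho,\kappa\geq1$, we call the margins \emph{$(\rho,\kappa)$-comparable} if every line sum lies in $[\rho,\kappa\rho]$. In that case we put
\[
d=\min(\rho,n),\qquad h=\rho/d,\qquad b=h\sqrt d.
\]
One should think of a line as having about $d$ non-zero entries of size about $h$.

\begin{Th}[Comparable Margins]\label{general}
Let the margins be $(\rho,\kappa)$-comparable, with $\kappa$ fixed and $\rho=\rho(n)\to\infty$. Let $G$ be a matrix, independent of $X$, with independent centered real Gaussian entries of variances $z_{ij}(1+z_{ij})/b^2$. Then for every bounded continuous $\varphi:\mathbb C\to\mathbb R$,
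\[
\int\varphi\,d\mu_{X/b}-\int\varphi\,d\mu_G\longrightarrow0\qquad\text{in probability.}
\]
\end{Th}

If $\max z_{ij}=O(\rho/n)$, then $\mu_G$ is described by the inhomogeneous circular law of \cite{AEK,CHNR1}. Theorem \ref{general} does not require this bound, which can fail for comparable margins \cite{Bar,DLP}. Both theorems rest on the next estimate.

\begin{Th}[Small Singular Values]\label{small}
For all $\kappa,R\geq1$ there is $K$ with the following property. If the margins are $(\rho,\kappa)$-comparable and $|w|\le R$, then
\[
\PP\left(\sigma_k(X/b-w)\ge\Big(\frac{k}{nd}\Big)^K\ \text{ for all }1\le k\le n\right)\ge1-Kd^{-1/20}.
\]
In particular, $X$ is singular with probability at most $Kd^{-1/20}$.
\end{Th}

We record three further consequences.

\begin{Cor}\label{examples}
\begin{enumerate}
\item \emph{(Sparse tables.)} In Theorem \ref{general}, suppose that $\rho=o(n)$. Put $\bar r=N/n$, and suppose that the empirical law of the numbers $r_ic_i/\bar r^{\,2}$ converges to the law of a random variable $\tau$. Then $\mu_{X/\sqrt{\bar r}}$ converges weakly in probability to a rotation invariant law on the disc of radius $\sqrt{\EE\tau}$. For $0<s<\sqrt{\EE\tau}$, its mass $u$ outside the disc of radius $s$ is the positive solution of
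\[
\EE\,\frac{\tau}{s^2+\tau u}=1.
\]
\item \emph{(Two margins.)} Fix $B,C>0$ and $0\le\delta<1$. Let $X$ have $\lfloor n^\delta\rfloor$ rows and columns of sum $\lfloor BCn\rfloor$, and $n$ further rows and columns of sum $\lfloor Cn\rfloor$. Then $X/\sqrt{nC(1+C)}$ satisfies the circular law in probability.
\item \emph{(Transportation polytopes.)} Fix $\kappa$. Let $W$ be uniform on the non-negative real $n\times n$ matrices with given line sums in $[1,\kappa]$, and let $(\zeta_{ij})$ maximize $\sum\log x_{ij}$ on this polytope. Then the conclusion of Theorem \ref{general} holds for $\sqrt n\,W$ in place of $X/b$, with Gaussian variances $n\zeta_{ij}^2$.
\end{enumerate}
\end{Cor}

Part (2) concerns the model of Dittmer, Lyu and Pak \cite{DLP}. It holds on both sides of their phase transition and at the critical point.

\subsection{Comparison with known literature and open problems.}
Chatterjee, Diaconis and Sly \cite{CDS} found the limiting singular value distribution of uniform doubly stochastic matrices. Nguyen \cite{Ngu} proved the almost sure circular law for them. Corollary \ref{examples}(3) extends his theorem, with convergence in probability, to unequal margins. For integer tables, Wu \cite{Wu} treated singular values under uniform margins and asked about non-uniform ones. Lyu and Mukherjee \cite{LM} obtained the singular value distribution for tame margins, where the typical table is bounded away from $0$ and $\infty$. As far as we know, Theorem \ref{circular} is new even when $C$ is fixed.

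Circular laws are also known for independent rows with a given sum \cite{NV,LLY} and for fully exchangeable entries \cite{ACW}. The closest results concern random regular digraphs. Cook \cite{Cook} treated degrees above a power of $\log n$, and Litvak, Lytova, Tikhomirov, Tomczak-Jaegermann and Youssef \cite{LLTTY2} covered the remaining growing degrees. For sparse matrices with i.i.d.\ entries, see Rudelson and Tikhomirov \cite{RT} and Sah, Sahasrabudhe and Sawhney \cite{SSS}. Our tables have unbounded entries, and in general neither their rows nor their columns are exchangeable.

We borrow several ideas from these works. Resampling two rows, and the treatment of steep and almost constant vectors in Section \ref{secnull}, follow the approach of \cite{Cook,LLTTY1}. The idea that new randomness pushes small singular values upwards is central to \cite{SSS}, where rows and columns are added one at a time.

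We use that idea in a stationary form. Let $H=X/b-w$. If $H$ has too many singular values below $\eta$, then for many pairs of rows, almost every resampling of the pair increases $\det(H^*H+\eta^2)$. Resampling preserves the uniform measure, so few tables can have this property. This one argument bounds the least and the intermediate singular values.

We do not treat bounded line sums. For a fixed uniform margin, the natural candidate is the oriented Kesten--McKay law discussed in \cite{BC}. It would also be interesting to remove the comparability assumption.

\section{Typical Table and Resampling of Two Rows.}
Throughout, the margins are $(\rho,\kappa)$-comparable. We assume that $d$ exceeds a large constant, since otherwise Theorem \ref{small} is vacuous for large $K$.

Put $q_{ij}=z_{ij}/(1+z_{ij})$, and let $Y$ have independent entries $Y_{ij}\sim\Geom(z_{ij})$. We use the following known facts.

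\begin{Th}[\cite{Bar,BLP}]\label{known}
There are positive numbers $\alpha_i,\beta_j$ with $q_{ij}=\alpha_i\beta_j$. For every $D\in\MM$ we have $\PP(Y=D)=e^{-g(Z)}$. Moreover,
\[
\PP(Y\in\MM)=e^{-g(Z)}\,\#\MM\ \ge\ \prod_{i=2}^n\frac{r_i^{r_i}}{(r_i+1)^{r_i+1}}\prod_{j=1}^n\frac{c_j^{c_j}}{(c_j+1)^{c_j+1}}.
\]
\end{Th}

The first two statements are Barvinok's. The inequality is the capacity bound of Br\"and\'en, Leake and Pak.

\begin{Lemma}\label{typical}
\begin{enumerate}
\item Every entry satisfies $z_{ij}\ge\rho/(4\kappa n)$.
\item For $T\ge1$, at most $3\kappa n/T$ rows of $Z$ contain an entry larger than $Th$.
\item If $\rho=o(n)$, then $z_{ij}=(1+o(1))r_ic_j/N$ uniformly in $i,j$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $q_{ij}=q_{il}q_{kj}/q_{kl}\ge q_{il}q_{kj}$. Hence
\begin{equation}\label{cross}
z_{il},z_{kj}\ge t\quad\Longrightarrow\quad z_{ij}\ge\frac{t^2}{2t+1}.
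\end{equation}
Every line of $Z$ has an entry at least $\rho/n$. So \eqref{cross} gives (1) when $\rho/n\ge1/\kappa$.

Suppose that $\rho/n<1/\kappa$. In the row with the smallest $\alpha_i$, all $q_{ij}$ are less than $1/2$, since otherwise some column of $Z$ would have sum at least $n>\kappa\rho$. Thus $\sum_jq_{ij}\ge\rho/2$ in that row, and hence in every row. The same holds for columns. The identity
\[
q_{ij}=\frac{(\sum_lq_{il})(\sum_kq_{kj})}{\sum_{k,l}q_{kl}}
\]
now gives $\rho/(4\kappa n)\le q_{ij}\le2\kappa^2\rho/n$. This proves (1). If $\rho=o(n)$, then $z_{ij}=(1+o(1))q_{ij}$, and the same identity gives (3).

For (2), suppose that $z_{kj}>Th$. By \eqref{cross}, every row $i$ containing an entry larger than $Th$ has $z_{ij}\ge Th/3$. The sum of column $j$ is at most $\kappa nh$, and the claim follows.
\end{proof}

As in \cite{CDS,LM}, we omit the last row and column when comparing $X$ with $Y$. The cost then does not depend on $h$.

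\begin{Lemma}[Transformation of Mass]\label{transfer}
If $\mathcal E$ depends only on the first $n-1$ rows and columns, then $\PP(X\in\mathcal E)\le d^{3n}\,\PP(Y\in\mathcal E)$.
\end{Lemma}

\begin{proof}
The margins and the upper left $(n-1)\times(n-1)$ block determine the other $2n-1$ entries. Each $Y_{ij}$ takes any given value with probability at most $1/(1+z_{ij})\le4\kappa/h$. By Theorem \ref{known},
\[
\PP(X\in\mathcal E)=\frac{\PP(Y\in\mathcal E\cap\MM)}{\PP(Y\in\MM)}\le\Big(\frac{4\kappa}h\cdot e(\kappa\rho+1)\Big)^{2n-1}\PP(Y\in\mathcal E).
\]
The expression in parentheses is at most $Kd$.
\end{proof}

Next, condition on all rows of $X$ except two. Their sum is then a known vector $s$, and the first of them is uniform among the vectors between $0$ and $s$ with the correct total. The following lemma describes this law. It applies equally to two columns.

\begin{Lemma}[Two Rows]\label{two}
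Let $s\in\mathbb Z_{\ge0}^n$ have total $|s|>0$ and support $\Sigma$. Let $t$ be an integer with $\min(t,|s|-t)\ge|s|/(1+\kappa)$. Let $V$ be uniform on the integer vectors with $0\le V\le s$ and $\sum_jV_j=t$. Put $p=1/(4+2\kappa)$, and let $\delta>0$.
\begin{enumerate}
\item For $j\in\Sigma$ we have $\PP(V_j\ge1)\ge p$. For $J\subseteq\Sigma$, with probability at least $1-e^{-p|J|/8}$, at least $p|J|/2$ indices $j\in J$ have $V_j\ge1$. The same holds for $s-V$.
\item Let $x\in\mathbb C^n$, $j\in\Sigma$ and $J\subseteq\Sigma$, with $|J|\ge K$ and $|x_j-x_l|\ge\delta$ for all $l\in J$. Then $\PP(|V\cdot x-a|<\delta/2)\le1-c$ for every $a\in\mathbb C$.
\item Let $x\in\mathbb R^n$, and let $J_1,J_2\subseteq\Sigma$ have size at least $M$, with $x_j-x_l\ge\delta$ for all $j\in J_1$, $l\in J_2$. Then $\PP(|V\cdot x-a|<\delta/2)\le K/\sqrt M$ for every $a\in\mathbb R$.
\end{enumerate}
\end{Lemma}

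\begin{proof}
First, we prove (1). Fix $j\in\Sigma$, and let $f(m)$ count the choices of the other coordinates with total $m$. This is a convolution of indicators of intervals, so it is log-concave without internal zeros. The probabilities of $V_j=0$ and $V_j=1$ are proportional to $f(t)$ and $f(t-1)$.

Suppose that $f(t)>f(t-1)$, and put $\lambda=f(t)/f(t-1)$. The sequence $f(m)\lambda^{-m}$ is non-decreasing for $0\le m\le t$, so the probability law proportional to it has mean at least $t/2$. It is also the law of a sum of at most $|s|$ truncated geometric variables, each of mean at most $1/(\lambda-1)$. Thus $\lambda\le1+2|s|/t\le3+2\kappa$. In every case, $\PP(V_j=0)\le1-p$.

This used only $t\ge|s|/(1+\kappa)$, which remains true after conditioning some coordinates to vanish and deleting them. Hence $V$ vanishes on any given $S\subseteq\Sigma$ with probability at most $(1-p)^{|S|}$. Let $\nu$ be the number of zeros of $V$ in $J$. Expanding the product gives $\EE(1+y)^\nu\le(1+(1-p)y)^{|J|}$ for $y\geq0$. So the usual binomial Chernoff bound applies. The hypotheses are symmetric in $V$ and $s-V$, and (1) follows.

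Call a pair of distinct $j,l\in\Sigma$ \emph{active} if $0<V_j+V_l<s_j+s_l$. This holds whenever $V_j\ge1$ and $V_l<s_l$. Given a family of disjoint pairs, condition on their totals and on all unpaired coordinates. The first coordinates of the pairs are then independent and uniform on integer intervals. For an active pair, the interval has at least two points.

For (2), choose $l\in J$ uniformly. By (1), the pair $j,l$ is active with probability at least $(p-e^{-p|J|/8})p/2\ge c$. In that case, conditionally, $V\cdot x$ is uniform on two or more points at mutual distances at least $\delta$. At most one of them lies in the given disc.

For (3), we may assume that $|J_1|=|J_2|=M$. Match the two sets by an independent uniform bijection. By (1) and Chebyshev's inequality for the hypergeometric law, at least $cM$ pairs are active with probability at least $1-K/M$. Conditionally, each active pair contributes an independent summand which puts mass at most $1/2$ on every open interval of length $\delta$. By the Kolmogorov--Rogozin inequality, a sum of $cM$ such variables puts mass at most $K/\sqrt M$ on every such interval.
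\end{proof}

\section{Approximate Null Vectors.}\label{secnull}
We first reduce Theorem \ref{small} to the case $h=1$. Let $\ell=\max(1,\lfloor h/2\rfloor)$, and write $X=\ell(X^\circ+F)$ with $X^\circ$ integral and $0\le F_{ij}<1$. Given $F$, the matrix $X^\circ$ is a uniform contingency table.

Its line sums lie in $[d,4\kappa d]$. This is clear if $\ell=1$, since then $h<4$. If $\ell>1$, then $d=n$, and they lie between $(hn-\ell n)/\ell\ge n$ and $\kappa hn/\ell\le4\kappa n$. Finally,
\[
X/b-w=\theta\Big(\frac{X^\circ+F}{\sqrt d}-\frac w\theta\Big),\qquad\theta=\ell/h\in[1/4,1].
\]
After changing $\kappa$ and $R$, it therefore suffices to work in the following setting.

\medskip
\noindent\emph{In Sections \ref{secnull} and \ref{secsmall}, the line sums of $X$ lie in $[d,\kappa d]$ with $d\le n$, and
\[
H=(X+F)/\sqrt d-w.
\]
Here $F$ is deterministic with entries in $[0,1]$, and $F=0$ if $d<n$.}
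\medskip

The line sums of $X+F$ lie in $[d,(\kappa+1)d]$, so $\|H\|\le K\sqrt d$. Put
\[
\gamma=\frac1{40},\qquad m_0=\lceil nd^{-1-\gamma}\rceil,\qquad m_1=\lceil nd^{-2\gamma}\rceil.
\]
We regard cell $(i,j)$ as holding $X_{ij}$ units. For a set $J$ of columns, define
\[
\ex(J)=\sum_i\Big(\sum_{j\in J}X_{ij}-1\Big)_+.
\]

\begin{Lemma}[Expansion]\label{expansion}
With probability at least $1-K/n$, the following statements hold.
\begin{enumerate}
\item[(E1)] For every set $J$ of at least $nd^{-1/4}$ columns, all but at most $nd^{-1/2}$ rows have at least $\sqrt d$ non-zero entries in $J$.
\item[(E2)] Every set of $m_0$ columns has non-zero entries in at least $cnd^{-\gamma}$ rows.
\item[(E3)] If $m_0>1$, then $\ex(J)\le d^{1-\gamma/2}|J|$ whenever $|J|\le m_0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If (E1) fails, there are $I,J\subseteq\{1,\dots,n-1\}$ with $|I|\ge nd^{-1/2}/2$ and $|J|\ge nd^{-1/4}/2$ such that $I\times J$ contains fewer than $\sqrt d\,|I|$ non-zero entries. By Lemma \ref{typical}, $q_{ij}\ge cd/n$. So for $Y$ the expected number of such entries is at least $cd^{3/4}|I|$. Chernoff's inequality and Lemma \ref{transfer} bound the probability of failure by
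\[
4^nd^{3n}\exp(-cnd^{1/4})\le e^{-n}.
\]
The same argument shows that $X$ has at least $cnd$ non-zero entries with probability at least $1-e^{-n}$.

Next, we prove (E3). Here $n>d^{1+\gamma}$. Let $U$ be a uniform $n\times n$ table with any non-negative line sums at most $\kappa d$ and total at least $nd/2$. For $k\ne i$ and $l\ne j$, moving one unit from each of $(i,j),(k,l)$ to $(i,l),(k,j)$ gives
\[
\EE[U_{ij}U_{kl}]=\EE\big[(U_{ij}+1)(U_{kl}+1)\,1_{\{U_{il}\ge1,\ U_{kj}\ge1\}}\big].
\]
Summing over $k$ and $l$, we get
\[
(nd/2-2\kappa d)\,\EE U_{ij}\le2\kappa^2d^2(\EE U_{ij}+1).
\]
Since $d/n$ is small, $\PP(U_{ij}\ge1)\le\EE U_{ij}\le Kd/n$.

For a non-negative integer matrix $S$, conditionally on $X\ge S$, the difference $X-S$ is again a uniform table. Removing one unit at a time, we conclude that
\begin{equation}\label{spread}
\PP(X\ge S)\le(Kd/n)^{|S|}\qquad\text{if the total $|S|$ is at most }nd/2.
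\end{equation}

Fix $J$ of size $m\le m_0\le2nd^{-1-\gamma}$, and let $t=\lceil d^{1-\gamma/2}m\rceil$. If $\ex(J)\ge t$, then for some $1\le a\le t$ there is $S\le X$ of total $a+t$, supported on $a$ rows and the columns $J$. Given the rows, there are at most $\binom{am+a+t}{a+t}\le(2em)^{a+t}$ choices of $S$. By \eqref{spread},
\begin{align*}
\PP(\ex(J)\ge t)&\le\sum_{a=1}^t\Big(\frac{en}a\Big)^a\Big(\frac{Kdm}n\Big)^{a+t}\\
&\le\Big(\frac{Kd^{1+\gamma/2}m}n\Big)^t\le\Big(\frac mn\Big)^{\gamma t/4}.
\end{align*}
For the second inequality, note that the summand increases with $a$. The third uses $d^{1+\gamma}\le2n/m$. After multiplication by $\binom nm$, the bound is at most $(m/n)^{3m}$. Summing over $m\le m_0$ proves (E3).

Finally, we prove (E2). If $m_0>1$, the number of rows in question is $\sum_{j\in J}c_j-\ex(J)\ge m_0d/2$, which suffices. If $m_0=1$, then $d\ge nd^{-\gamma}$, and we need every column to have at least $cd$ non-zero entries. By the first paragraph, some column has this property. Apply Lemma \ref{two}(1) to all pairs of columns. Outside an event of probability $n^2e^{-cd}\le K/n$, whenever the sum of two columns has at least $cd$ non-zero entries, each of the two has a fixed fraction of that number. This completes the proof.
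\end{proof}

We now show that a vector which is almost annihilated by $H$ cannot be close to a constant on nearly all coordinates.

\begin{Prop}\label{structure}
With probability at least $1-K/n$, for all $x\in\mathbb C^n$, $a\in\mathbb C$ and $1\le k\le n$,
\begin{equation}\label{structeq}
x_k^*\le\Big(\frac{nd}k\Big)^K\left[(x-a\mathbf 1)^*_{m_1}+\frac{\|Hx\|}{\sqrt n}\right].
\end{equation}
\end{Prop}

\begin{proof}
We work on the event of Lemma \ref{expansion}. Write
\[
y=x-a\mathbf 1,\qquad\varepsilon=\|Hx\|/\sqrt n,\qquad\Lambda=y_{m_0}^*+\varepsilon.
\]

\emph{Step 1: the constant part.} Let $J$ index the $m_0-1$ coordinates of $y$ of largest modulus. If $J$ is non-empty, then $F=0$ and $|J|<nd^{-1-\gamma}$. So in all cases at least $n/2$ rows $i\notin J$ of $X+F$ vanish on $J$. For these rows,
\[
|(Hx)_i|\ge(\sqrt d-|w|)|a|-K\sqrt d\,y_{m_0}^*.
\]
One of them has $|(Hx)_i|\le\sqrt2\,\varepsilon$. Therefore
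\begin{equation}\label{constpart}
|a|\le K\Lambda\qquad\text{and}\qquad\|Hy\|\le K\sqrt{nd}\,\Lambda.
\end{equation}

\emph{Step 2: the largest coordinates.} We claim that
\begin{equation}\label{steep}
y_k^*\le(nd/k)^K\Lambda\qquad\text{for all }k.
\end{equation}
Only $k<m_0$ needs an argument, so $F=0$ and (E3) is available. Put $k'=\min(m_0,\lceil d^{\gamma/4}\rceil k)$. Let $J\subseteq J'$ index the $k$ and the $k'$ coordinates of largest modulus.

The columns $J$ hold at least $dk$ units. At most $2\ex(J')\le4d^{1-\gamma/4}k$ of them share a row with another unit in the columns $J'$. Thus at least $dk-4d^{1-\gamma/4}k-k'\ge k$ rows $i\notin J'$ have exactly one unit in the columns $J'$, and have it in $J$. For these rows,
\[
|(Hy)_i|\ge y_k^*/\sqrt d-K\sqrt d\,y_{k'}^*.
\]
One of them has $|(Hy)_i|\le\|Hy\|/\sqrt k$. By \eqref{constpart},
\[
y_k^*\le Kd\big(y_{k'}^*+\sqrt{n/k}\,\Lambda\big).
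\]
Iterating, we reach $m_0$ in at most $1+4\log(n/k)/(\gamma\log d)$ steps. Since $2Kd\le d^2$, this gives $y_k^*\le d^2(n/k)^{8/\gamma+1/2}\Lambda$, which proves \eqref{steep}.

\emph{Step 3: a net.} By \eqref{constpart} and \eqref{steep}, it remains to show that, outside an event of probability $1/n$, all $x$ and $a$ satisfy $\Lambda\le d^2(y_{m_1}^*+\varepsilon)$. Suppose that this fails, and scale so that $\Lambda=1$.

Replace all but the $m_1$ largest coordinates of $y$ by zero. Round the remaining ones, and $a$, to the lattice $d^{-2}(\mathbb Z+\mathrm i\mathbb Z)$. We obtain $\hat x=\hat a\mathbf 1+\hat y$ with $\|x-\hat x\|_\infty\le2d^{-2}$, and hence
\begin{equation}\label{netsmall}
\|H\hat x\|\le\sqrt n/d.
\end{equation}
The pair $(\hat a,\hat y)$ belongs to the deterministic set $\mathcal N$ of lattice pairs with
\[
|\hat a|\le K,\quad|\operatorname{supp}\hat y|\le m_1,\quad\hat y^*_{m_0}\ge\tfrac12,\quad\hat y_k^*\le(nd/k)^K\ \text{ for all }k.
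\]
To count $\mathcal N$, choose the positions and values of the coordinates of ranks in $[2^t,2^{t+1})$, separately for each $t$. This gives
\[
\log|\mathcal N|\le K\sum_{2^t\le m_1}2^t\log\frac{nd}{2^t}\le Knd^{-2\gamma}\log d.
\]

Fix an element of $\mathcal N$. Let $J_1$ be a set of $m_0$ coordinates with $|\hat y_j|\ge1/2$, and let $J_2$ be the set of zeros of $\hat y$. Note that $|J_2|\ge n/2$. Pair the rows as $(1,2),(3,4),\dots$, and condition on the sum of each pair and on the unpaired row, if any. The pairs are then independent.

Call a pair \emph{good} if its sum has a non-zero entry in $J_1$ and at least $\sqrt d$ non-zero entries in $J_2$. This property is determined by the conditioning. If (E1) and (E2) hold, there are at least $cnd^{-\gamma}$ good pairs.

By Lemma \ref{two}(2), the first row $i$ of a good pair satisfies $|(H\hat x)_i|\ge1/(4\sqrt d)$ with conditional probability at least $c$. So, when there are that many good pairs, Chernoff's inequality gives $\|H\hat x\|^2\ge cnd^{-1-\gamma}$ except with probability $\exp(-cnd^{-\gamma})$. This lower bound contradicts \eqref{netsmall}. Finally,
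\[
|\mathcal N|\exp(-cnd^{-\gamma})\le1/n,
\]
and the union bound completes the proof.
\end{proof}

\section{Small Singular Values.}\label{secsmall}
For $\eta>0$, let $\Phi_\eta(H)=\det(H^*H+\eta^2)$. We first describe how this quantity changes under a perturbation of rank one.

\begin{Lemma}\label{det}
Suppose that $\sigma_k(H)\le\eta$. Let $P$ and $Q$ be the orthogonal projections onto the spans of the left and the right singular vectors for $\sigma_1,\dots,\sigma_k$. Then for all $u,v\in\mathbb C^n$,
\[
\frac{\Phi_\eta(H+uv^*)}{\Phi_\eta(H)}\ge\frac{\|Pu\|^2\|Qv\|^2}{4\eta^2}.
\]
\end{Lemma}

\begin{proof}
Put $S=(HH^*+\eta^2)^{-1}$ and $S'=(H^*H+\eta^2)^{-1}$. Then
\begin{equation}\label{block}
\Phi_\eta(H)=\det\begin{pmatrix}\eta&H\\-H^*&\eta\end{pmatrix},\qquad
\begin{pmatrix}\eta&H\\-H^*&\eta\end{pmatrix}^{-1}=\begin{pmatrix}\eta S&-HS'\\S'H^*&\eta S'\end{pmatrix}.
\end{equation}
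Adding $uv^*$ to $H$ changes the block matrix by rank at most two. Write $a_1=\eta u^*Su$, $a_2=\eta v^*S'v$ and $t=u^*HS'v$. By the matrix determinant lemma, the ratio in question equals
\[
\det\begin{pmatrix}1+\bar t&a_2\\-a_1&1+t\end{pmatrix}=|1+t|^2+a_1a_2.
\]
Finally, $a_1\ge\|Pu\|^2/(2\eta)$ and $a_2\ge\|Qv\|^2/(2\eta)$.
\end{proof}

Fix an ordered pair $(i,i')$ of distinct rows. The \emph{fibre} of $X$ is the set of tables with the same margins which agree with $X$ outside these rows. Let $X'$ be uniform on this fibre, and write $X_i,X_i'$ for the $i$th rows. The corresponding shifted matrix is
\[
H'=H+uv^*,\qquad u=e_i-e_{i'},\qquad v=(X_i'-X_i)/\sqrt d.
\]
We say that $X$ is \emph{$\eta$-low} for $(i,i')$ if
\[
\PP\big(\Phi_\eta(H')\le\Phi_\eta(H)\ \big|\ X\big)\le d^{-1/8}.
\]
At most a fraction $d^{-1/8}$ of any fibre is $\eta$-low. To see this, apply the definition to the low table with the largest value of $\Phi_\eta$.

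Let $\mathcal G$ be the event that (E1) holds and that \eqref{structeq} holds for both $H$ and $H^*$. The matrix $H^*$ has the same form as $H$, with the transposed table. Hence $\PP(\mathcal G^c)\le K/n$.

\begin{Prop}\label{low}
There is a constant $K_1$ with the following property. For $1\le k\le n$, put $\delta=(k/(nd))^{K_1}$ and $\eta_k=\delta^2/d^2$. If $X\in\mathcal G$ and $\sigma_k(H)\le\eta_k$, then $X$ is $\eta_k$-low for at least a fraction $d^{-2\gamma}/20$ of the pairs $(i,i')$.
\end{Prop}

\begin{proof}
Fix such an $X$, and let $P,Q$ be as in Lemma \ref{det}. Choose the pair $(i,i')$ uniformly, and then choose $X'$.

\emph{Step 1: a random approximate null vector.} Let $\xi$ be an independent standard complex Gaussian vector in the range of $Q$. Its coordinates have variances $Q_{jj}\le1$, whose sum is $k$. So at least $k/2$ of the variances are at least $k/(2n)$. Each corresponding coordinate has $|\xi_j|^2<k/(20n)$ with probability at most $1/10$. By two applications of Markov's inequality, the event
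\[
\mathcal A=\Big\{\xi^*_{\lceil k/4\rceil}\ge\sqrt{k/(20n)},\quad\|\xi\|^2\le10k\Big\}
\]
has probability at least $7/10$.

On $\mathcal A$ we have $\|H\xi\|/\sqrt n\le4\eta_k\le4\delta$. If $K_1$ is large enough, \eqref{structeq} gives
\[
(\xi-a\mathbf 1)^*_{m_1}\ge\Big(\frac k{4nd}\Big)^K\sqrt{\frac k{20n}}-4\delta\ge\delta\qquad\text{for every }a\in\mathbb C.
\]
Take $\operatorname{Re}a$ and $\operatorname{Im}a$ to be medians of the real and imaginary parts of the coordinates. At least $m_1/4$ coordinates then deviate from $a$ by $\delta/2$ or more in the same axis direction. So there are $\omega\in\{\pm1,\pm\mathrm i\}$ and sets $J_1,J_2$ with
\begin{equation}\label{gap}
|J_1|\ge\frac{m_1}4,\quad|J_2|\ge\frac n2,\quad\operatorname{Re}\big(\omega(\xi_j-\xi_l)\big)\ge\frac\delta2\quad(j\in J_1,\ l\in J_2).
\end{equation}

\emph{Step 2: the right projection.} Fix $\xi\in\mathcal A$. By (E1), except with probability $2d^{-1/2}$, row $i$ has at least $\sqrt d$ non-zero entries in each of $J_1$ and $J_2$. The sum of rows $i$ and $i'$ then has the same property. Lemma \ref{two}(3), applied to $\operatorname{Re}(\omega\xi)$, yields
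\[
\PP\Big(|v\cdot\xi|<\frac\delta{4\sqrt d}\ \Big|\ \xi\Big)\le Kd^{-1/4}.
\]
On the other hand, for fixed real $v$ the variable $v\cdot\xi$ has variance $\|Qv\|^2$. If $\|Qv\|\le\delta/d$, then $|v\cdot\xi|<\delta/(4\sqrt d)$ with probability at least $1-16/d$. By Fubini's theorem,
\begin{equation}\label{right}
\Big(\frac7{10}-\frac{16}d\Big)\PP(\|Qv\|\le\delta/d)\le Kd^{-1/4}.
\end{equation}

\emph{Step 3: the left projection.} Repeat Step 1 with $H^*$ and $P$. By \eqref{gap},
\[
\PP(|\xi_i-\xi_{i'}|\ge\delta/2)\ge\frac7{10}\cdot\frac{d^{-2\gamma}}8.
\]
For a fixed pair with $\|Pu\|\le\delta/\sqrt d$, this event has probability at most $4/d$. Therefore
\begin{equation}\label{left}
\PP(\|Pu\|>\delta/\sqrt d)\ge d^{-2\gamma}/12.
\end{equation}

By \eqref{right} and Markov's inequality, for all but a fraction $Kd^{-1/8}$ of the pairs, the conditional probability of $\|Qv\|\le\delta/d$ is at most $d^{-1/8}$. Since $2\gamma<1/8$, \eqref{left} shows that a fraction at least $d^{-2\gamma}/20$ of the pairs have this property and also satisfy $\|Pu\|>\delta/\sqrt d$.

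For such a pair, Lemma \ref{det} gives $\Phi_{\eta_k}(H')/\Phi_{\eta_k}(H)\ge d/4>1$ whenever $\|Qv\|>\delta/d$. Hence $X$ is $\eta_k$-low for that pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Fix $k$, and let $\nu$ be the number of singular values of $H$ which are at most $\eta_k$. Two tables in one fibre differ by a matrix of rank at most one, so their values of $\nu$ differ by at most one. Thus a fibre which meets $\{\nu\ge j\}$ is contained in $\{\nu\ge j-1\}$. It follows that for every pair $(i,i')$,
\[
\PP(\nu\ge j,\ X\text{ is $\eta_k$-low for }(i,i'))\le d^{-1/8}\,\PP(\nu\ge j-1).
\]
Average over the pairs and apply Proposition \ref{low}. For $j\ge k$ we obtain
\[
\frac{d^{-2\gamma}}{20}\,\PP(\mathcal G,\ \nu\ge j)\le d^{-1/8}\,\PP(\nu\ge j-1).
\]
Since $\gamma=1/40$ and $d$ is large, this gives
\[
\PP(\nu\ge j)\le K/n+d^{-1/20}\,\PP(\nu\ge j-1).
\]
Iterating over $j=k,\dots,2k-1$, we get
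\[
\PP\big(\sigma_{2k-1}(H)\le\eta_k\big)\le K/n+d^{-k/20}\qquad(2k-1\le n).
\]
The sum of these bounds over $k=1,2,4,\dots$ is at most $Kd^{-1/20}$, because $d\le n$.

Suppose that none of these events occurs. Given $j$, let $k$ be the largest power of two with $2k-1\le j$. Then $k>j/4$, so $\sigma_j(H)\ge\eta_k\ge(j/(nd))^K$. Together with the reduction at the start of Section \ref{secnull}, this proves the theorem.
\end{proof}

\section{Empirical Eigenvalue Distribution.}
We return to the setting of Theorem \ref{general}, so $d\to\infty$ and $h$ is arbitrary. Fix $w\in\mathbb C$. For $\eta\ge0$, define
\[
f_\eta(s)=\tfrac12\log(s^2+\eta^2),\qquad L_\eta(M)=\frac1n\sum_{k=1}^nf_\eta\big(\sigma_k(M-w)\big).
\]
Then $L_0(M)=\int\log|\lambda-w|\,d\mu_M(\lambda)$. Following Girko's method (see \cite{BC,TV}), we aim to show that $L_0(X/b)-L_0(G)\to0$.

We use two perturbation bounds for $\eta>0$. Since $|f_\eta'|\le1/(2\eta)$, Mirsky's inequality gives
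\begin{equation}\label{lip}
|L_\eta(M)-L_\eta(M')|\le\frac{\|M-M'\|_*}{2n\eta}\le\frac{\|M-M'\|_F}{2\sqrt n\,\eta}.
\end{equation}
Suppose next that $M-M'$ has rank at most $k\le n$, and that $\|M-w\|_F^2$ and $\|M'-w\|_F^2$ are at most $nB$. Interlacing, followed by Jensen's inequality for the $k$ largest singular values, gives
\begin{equation}\label{rank}
|L_\eta(M)-L_\eta(M')|\le\frac k{2n}\log\Big(1+\frac{nB}{k\eta^2}\Big).
\end{equation}

The next proof is a quantitative form of the concentration argument used in \cite{CDS,Wu,LM}, which relies on \cite{GZ}.

\begin{Prop}\label{compare}
Let $T=d^{1/20}$ and $1/T\le\eta\le1$. With probability tending to one,
\[
|L_\eta(X/b)-L_\eta(G)|\le K(\log d)/T.
\]
\end{Prop}

\begin{proof}
For a matrix $M$, let $\widehat M$ be obtained by setting to zero the last row, the last column, and each row in which $Z$ has an entry larger than $Th$. By Lemma \ref{typical}, $M-\widehat M$ has rank at most $Kn/T$. We have $\|X/b\|\le\kappa\sqrt d$ and $\EE\|G\|_F^2\le Knd$. So, with probability tending to one, \eqref{rank} applies with $B=d^2$. Replacing $X,G$ by $\widehat X,\widehat G$ then costs at most $K(\log d)/T$.

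\emph{Step 1: concentration.} In a retained cell, $q_{ij}\le e^{-1/(2Th)}$. For $t\ge0$ it follows that
\[
\PP(Y_{ij}>T^2h+t)\le2q_{ij}\,e^{-T/2}e^{-t/(2Th)}.
\]
Let $\widetilde Y_{ij}=\min(\widehat Y_{ij},T^2h)$ and $\Delta=\sum_{i,j}(\widehat Y_{ij}-\widetilde Y_{ij})$. Since $\sum q_{ij}\le\kappa nd$,
\[
\EE e^{\Delta/(4Th)}\le\prod_{i,j}\big(1+2q_{ij}e^{-T/2}\big)\le e^n.
\]
Thus $\EE\Delta\le4Thn$ and $\PP(\Delta>nT^2h)\le e^{n-nT/4}$. Also $\|\widehat Y-\widetilde Y\|_*\le\Delta$. By \eqref{lip}, truncation changes $L_\eta(\widehat Y/b)$ by at most $KT^3/\sqrt d$, both in expectation and outside this exceptional event.

Splitting $f_\eta''$ into its positive and negative parts, write $f_\eta$ as a difference of two even convex $T$-Lipschitz functions. Then $L_\eta$ is a difference of two convex functions of the matrix, each $(T/\sqrt n)$-Lipschitz in the Frobenius norm.

Talagrand's inequality \cite{Tal} says that a convex $\lambda$-Lipschitz function of independent variables in $[0,D]$ deviates from its mean by more than $t$ with probability at most $K\exp(-ct^2/(\lambda D)^2)$. For $\widetilde Y/b$ we have $D=T^2/\sqrt d$. Taking $t=1/T$ gives the bound $K\exp(-cnd/T^8)$. Altogether,
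\[
\PP\big(|L_\eta(\widehat Y/b)-\EE L_\eta(\widehat Y/b)|>K/T\big)\le e^{-nT/5}.
\]
As $T/\log d\to\infty$, Lemma \ref{transfer} gives
\[
|L_\eta(\widehat X/b)-\EE L_\eta(\widehat Y/b)|\le K/T
\]
with probability tending to one.

\emph{Step 2: removing the mean.} Rescale $\alpha$ and $\beta$ so that their maxima over the retained rows and columns agree. The expansion $z_{ij}=\sum_{k\ge1}\alpha_i^k\beta_j^k$ into matrices of rank one then gives
\[
\|\widehat Z\|_*\le n\max_{i,j}\widehat Z_{ij}\le nTh.
\]
By \eqref{lip}, replacing $\widehat Y$ by $\widehat Y-\widehat Z$ costs at most $T^2/\sqrt d$.

\emph{Step 3: Gaussian replacement.} The entries of $(\widehat Y-\widehat Z)/b$ and $\widehat G$ have the same means and variances. The inverse in \eqref{block} has norm at most $1/\eta$. Hence the third derivative of $L_\eta$ in any one entry is at most $K/(n\eta^3)$ in absolute value.

For both matrices, the sum of the third absolute moments of the entries is at most
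\[
\frac K{b^3}\sum_{i,j}\widehat Z_{ij}(1+\widehat Z_{ij})^2\le\frac{Kn\rho T^2h^2}{b^3}=\frac{KnT^2}{\sqrt d}.
\]
Replacing the entries one at a time and using Taylor's formula, as in Lindeberg's method, changes the expectation of $L_\eta$ by at most $KT^5/\sqrt d$. Finally, the Gaussian Poincar\'e inequality and \eqref{lip} give $\operatorname{Var}L_\eta(\widehat G)\le KT^4/(nd)$. Since $\sqrt d=T^{10}$, the proposition follows.
\end{proof}

By Lemma \ref{typical}(1), the entries of $G$ have variance at least $c/n$. For such matrices, removing the regularization is standard.

\begin{Lemma}\label{gauss}
Let $G'$ have independent centered real Gaussian entries of variance at least $c/n$. Then for $0<\eta\le1$,
\[
0\le\EE\big[L_\eta(G')-L_0(G')\big]\le K\Big(\eta+\frac{\log n}n\Big).
\]
\end{Lemma}

\begin{proof}
A complex orthogonal projection of rank $m$, restricted to $\mathbb R^n$, has real rank at most $2m$, norm at most one, and squared Frobenius norm $m$. So at least $m/2$ of its singular values are at least $1/2$. Each row of $G'-w$ is the sum of $\sqrt{c/n}$ times a standard real Gaussian vector and an independent vector. By Anderson's inequality, its squared distance to a fixed subspace of codimension $m$ stochastically dominates $(c/n)\chi^2_{\lceil m/2\rceil}$.

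We use the negative second moment identity \cite{TV}. For a matrix of full row rank, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each row to the span of the others.

Delete $k$ rows of $G'-w$, where $5\le k\le n/2$. This sum then has expectation at most $Kn^2/k$. By interlacing, it is at least $k\,\sigma_{2k}(G'-w)^{-2}$. Hence $\EE\sigma_j(G'-w)^{-2}\le Kn^2/j^2$ for $j\ge10$. With no rows deleted, the identity gives $\EE\sigma_1(G'-w)^{-1/2}\le Kn^{5/4}$. By Jensen's inequality,
\[
\EE[L_\eta(G')-L_0(G')]\le\frac{K\log n}n+\frac1{2n}\sum_{j\ge10}\log\Big(1+\frac{K\eta^2n^2}{j^2}\Big).
\]
The last term is at most $\int_0^\infty\log(1+K\eta^2/t^2)\,dt\le K\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Take $\eta=1/T$. By Lemma \ref{gauss}, Markov's inequality and Proposition \ref{compare}, with probability tending to one,
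\[
L_{2\eta}(G)-L_0(G)\le T^{-1/2},\qquad L_{2\eta}(X/b)-L_\eta(X/b)\le2T^{-1/2}.
\]
For $s<\eta$ we have $f_{2\eta}(s)-f_\eta(s)\ge1/3$. So $X/b-w$ has at most $6nT^{-1/2}$ singular values below $\eta$. For $s\ge\eta$ we have $f_\eta(s)-f_0(s)\le f_{2\eta}(s)-f_\eta(s)$.

Apply Theorem \ref{small} to the singular values below $\eta$. With probability tending to one,
\[
0\le L_\eta(X/b)-L_0(X/b)\le\frac2{\sqrt T}+\frac Kn\sum_{k\le6n/\sqrt T}\log\frac{nd}k\le\frac{K\log d}{\sqrt T}.
\]
Using Proposition \ref{compare} once more, we conclude that for every fixed $w$,
\begin{equation}\label{potential}
D_n(w):=L_0(X/b)-L_0(G)\longrightarrow0\qquad\text{in probability.}
\end{equation}

Let $\varphi$ be smooth and supported in a disc $\Omega$. The functions $w\mapsto\log|w-\lambda|$, after subtraction of their means on $\Omega$, are bounded in $L^2(\Omega)$ uniformly in $\lambda\in\mathbb C$. So $D_n$ is a random constant plus a function whose $L^2(\Omega)$ norm has a deterministic bound.

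By \eqref{potential} and Fubini's theorem, for each $\varepsilon>0$ the area of $\{w\in\Omega:|D_n(w)|>\varepsilon\}$ tends to zero in probability. This first shows that the random constant is bounded with probability tending to one. The Cauchy--Schwarz inequality then gives $\int_\Omega|D_n|\to0$ in probability. By Green's formula,
\[
\int\varphi\,d\mu_{X/b}-\int\varphi\,d\mu_G=\frac1{2\pi}\int_\Omega\nabla^2\varphi(w)\,D_n(w)\,d^2w\longrightarrow0
\]
in probability.

It remains to check tightness. For $t\ge1$, delete from $G$ the rows in which $Z$ has an entry larger than $th$. There are at most $3\kappa n/t$ of them, and the remaining matrix has expected squared Frobenius norm at most $2\kappa nt$. So the expected fraction of singular values of $G$ above $t$ is at most $5\kappa/t$. By Weyl's inequality,
\[
\EE\int|\lambda|^{1/2}\,d\mu_G\le\frac1n\,\EE\sum_k\sigma_k(G)^{1/2}\le K.
\]
Thus $\mu_G$ is tight in probability. Applying the convergence just proved to smooth cutoffs shows the same for $\mu_{X/b}$. Approximation now gives the result for all bounded continuous $\varphi$.
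\end{proof}

In the remaining proofs we rescale by deterministic factors bounded away from $0$ and $\infty$. This is harmless, since one can pass to subsequences along which the factors converge.

\begin{proof}[Proof of Theorem \ref{circular}]
Take $\rho=r$. By symmetry, $z_{ij}=C$ for all $i,j$. So $G$ has i.i.d.\ entries, and the circular law applies to it \cite{TV}. Moreover, $nC(1+C)/b^2\in[1,2]$. The result follows from Theorem \ref{general}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
Let $G'$ have independent centered real Gaussian entries with variances of order $1/n$. Suppose that, outside $o(n/\log n)$ lines, these agree with the variances of $G$ up to a uniform factor $1+o(1)$. Build $G$ and $G'$ from the same standard Gaussian variables. By \eqref{lip} and \eqref{rank}, $L_\eta(G)-L_\eta(G')\to0$ in probability for each fixed $\eta>0$. Lemma \ref{gauss} extends this to $\eta=0$. So \eqref{potential} and its consequences hold with $G'$ in place of $G$.

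For (1), Lemma \ref{typical}(3) lets us compare $X/\sqrt{\bar r}$ with the Gaussian matrix of variances $\frac1n(r_i/\bar r)(c_j/\bar r)$. Put $\tau_i=r_ic_i/\bar r^{\,2}$. By the theorem on separable variance profiles in \cite{CHNR2}, the eigenvalue distribution of this matrix is asymptotic in probability to a rotation invariant law on the disc of radius $(\frac1n\sum_i\tau_i)^{1/2}$. The mass $u_n$ of that law outside a smaller radius $s>0$ solves
\[
\frac1n\sum_i\frac{\tau_i}{s^2+\tau_iu_n}=1.
\]
The $\tau_i$ lie in $[\kappa^{-2},\kappa^2]$, and the left side is strictly decreasing in $u_n$. Passing to the limit gives (1).

For (2), symmetry shows that $Z$ is constant on each of the four blocks. On the off-diagonal blocks its value is at most $BC$. So on the $n\times n$ block its value is $C+O(n^{\delta-1})$. We may therefore take $G'$ with i.i.d.\ entries, and (2) follows.

For (3), first fix $n$. As $\rho\to\infty$, choose $(\rho,2\kappa)$-comparable integer margins which, divided by $\rho$, converge to the given real margins. Riemann sums in the upper left $(n-1)\times(n-1)$ block show that $X/\rho$ converges in law to $W$. Hence $X/b$ converges in law to $\sqrt n\,W$.

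By Lemma \ref{typical}(1), every limit point $\zeta'$ of $Z/\rho$ has positive entries. The numbers $\rho\log(1+1/z_{ij})$ are sums of a row term and a column term, so the same is true of their limits $1/\zeta'_{ij}$. This is the Lagrange condition for the strictly concave function $\sum\log x_{ij}$. Thus $\zeta'=\zeta$, and $z_{ij}(1+z_{ij})/b^2\to n\zeta_{ij}^2$.

For fixed $n$, eigenvalues depend continuously on the matrix. Choosing $\rho=\rho(n)$ large enough and applying Theorem \ref{general} gives (3).
\end{proof}

\end{document}
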